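# MINIMAX RATES FOR CONVEX SIMULATION OPTIMIZATION WITH STREAMING EXPONENTIAL-FAMILY DATA UNDER ANY DETERMINISTIC SIMULATION SCHEDULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a strongly convex simulation optimization problem whose gradient is Lipschitz in an unknown $d$-dimensional input parameter. In period $k$, a total of $N_k$ real-world observations is available and $M_k$ stochastic gradients may be simulated, at any parameter values. For arbitrary deterministic sequences $\{N_k\}$ and $\{M_k\}$, we give a stochastic approximation scheme and a bound on its expected suboptimality in every period. For exponential-family inputs, we prove a matching worst-case lower bound for all black-box schemes. For Gaussian location inputs with a large enough parameter set, the two bounds differ by an absolute constant. In particular, as $N_k\to\infty$, worst-case error $\mathcal O(1/N_k)$ is attainable if and only if $\sum_{i\le k}M_i(N_i/N_k)^{d/2}$ is at least of order $N_k$. On some schedules, every scheme that simulates only at the current estimate is polynomially worse. We also obtain matching bounds for noisy function values and for objectives that are merely convex.

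## 1 INTRODUCTION

In simulation optimization (SO), the input distributions that drive the simulator are usually fitted to real-world data. The simulated problem therefore differs from the one the decision maker faces. When data keep arriving, the difference shrinks, but simulations already performed were run under older and poorer estimates. The attainable accuracy thus depends on when simulation effort is available, as well as on how much there is.

Song and Shanbhag (2019) analyze warm-started stochastic approximation (SA) in this setting. Let $N_k$ and $T_k$ be the cumulative numbers of observations and gradient steps in period $k$. For strongly convex objectives, their Proposition 1 gives expected suboptimality $\mathcal O(N_k^{-1/2})$. It requires $1+T_k\ge\sqrt{N_k}$, a summability condition, and, for some $\alpha>0$,
$$(1+T_k)^{1+\alpha}\le N_k^2/(N_{k+1}-N_k)\quad\text{for all }k. \tag{1}$$
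He, Shanbhag, and Song (2024) reach the rate $\mathcal O(1/N_k)$ with restarted and warm-started SA, using unbiased or simultaneous perturbation gradient estimators. That rate is therefore not new. In both papers, the analysis prescribes or restricts the effort in each period, and every simulation is run at the current estimate.

Related schemes appear in misspecified optimization. Jiang and Shanbhag (2016) pair each learning step with one optimization step and retain the optimal rate for strongly convex problems. Ho-Nguyen and Kılınç-Karzan (2019) use weighted averaging in a deterministic version, and Liu, Lin, and Zhou (2024) apply SA to a posterior average of the objective. A separate line of work simulates offline at many covariate values and observes the covariate exactly afterward (Hong and Jiang 2019). For strongly convex problems of that kind, Lin, Luo, and Hong (2025) obtain the rates of nonparametric regression.

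We determine the best attainable error when the per-period budgets $M_k$ and the data stream are arbitrary deterministic sequences. Suppose the objective is strongly convex, its gradient is Lipschitz in the $d$-dimensional input parameter, unbiased gradients with bounded second moment can be simulated, and the inputs form a regular exponential family. We show that the minimax expected suboptimality in period $k$ has order
$$\min\Bigg\{1,\ \frac1{N_k}+\max_{0\le j\le k}\min\bigg\{\Big(\sum_{i\le j}M_iN_i^{d/2}\Big)^{-\frac{2}{d+2}},\ \Big(\sum_{j<i\le k}M_i\Big)^{-1}\bigg\}\Bigg\}.$$
One scheme attains this order in all periods without knowing the schedule in advance. Under (1), it satisfies the bound of Song and Shanbhag (2019) with $N_k^{-1/2}$ replaced by $N_k^{-1}$. On some other schedules, it is polynomially better than every scheme that simulates only at the current estimate. We are not aware of an earlier characterization of this kind.

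Several ingredients are borrowed. The inner SA recursion is that of Lacoste-Julien, Schmidt, and Bach (2012). Attaching a learner to each cell of a context space goes back to Hazan and Megiddo (2007), and refining a cell after enough visits to Slivkins (2014). The lower bound uses random signs on disjoint bumps (see Tsybakov 2009; Koltchinskii and Zhilova 2021) and an integrated maximum likelihood of the kind studied by Rissanen (1996). Our contribution is a rule for choosing where to simulate as data arrive, and a lower bound showing that no rule is better in order.

Section 2 formulates the problem. Section 3 gives the scheme and proves the bounds, Section 4 evaluates them on specific schedules, and Section 5 concludes.

## 2 PROBLEM STATEMENT

Let $X\subset\mathbb R^n$ be nonempty, compact, and convex, and let $\Theta\subset\mathbb R^d$ be compact. Observations are i.i.d. from $G(\theta^*)$, where the family $G$ is known and $\theta^*\in\Theta$ is not. The target is
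$$\text{Opt}(\theta^*):\qquad\min_{x\in X}\ f(x,\theta^*),$$
where $f(x,\theta)$ is the mean simulation output at decision $x$ and input parameter $\theta$. We write $\Delta(x,\theta)\triangleq f(x,\theta)-\min_{y\in X}f(y,\theta)$.

A *schedule* consists of deterministic integers $1\le N_1\le N_2\le\cdots$ and $M_k\ge0$. We set $T_k\triangleq\sum_{i\le k}M_i$. In period $k$, a *scheme* sees the first $N_k$ observations, makes at most $M_k$ simulator calls at pairs $(x,\theta)\in X\times\Theta$, and reports $x_k\in X$. Its choices may be randomized and may depend on everything seen so far. It learns about $f$ only through the calls.

For the upper bounds, we assume that estimators $\theta_k\in\Theta$ based on the first $N_k$ observations satisfy
$$\mathbb E[\|\theta_k-\theta^*\|^2]\le r_k^2,\qquad r_1\ge r_2\ge\cdots>0. \tag{2}$$
The standard case is $r_k=\sigma/\sqrt{N_k}$.

Our bounds are stated in terms of
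$$S_k(h)\triangleq\sum_{i\le k}M_i\min\{1,(h/r_i)^d\}.$$
Informally, $S_k(h)$ counts the calls that can be placed within distance $h$ of $\theta^*$. Given a scale $a>0$ and an exponent $p\ge1$, define $h_k$ and $\rho_k$ by
$$S_k(h_k)=(a/h_k)^{2p},\qquad \rho_k\triangleq\min\{a,\max\{r_k,h_k\}\}. \tag{3}$$
If $T_k\ge1$, then $h_k$ is unique because $h^{2p}S_k(h)$ increases continuously from $0$ to $\infty$. If $T_k=0$, we set $h_k=\infty$. Unbiased gradients correspond to $p=1$, and larger $p$ is needed only in Section 3.3.

Two situations motivate general schedules.

(I) *Steady operation.* A service center re-estimates its arrival rate every day and has a fixed nightly computing allowance. The daily data volume may vary widely.

(II) *Planning followed by operation.* A large budget $M_1$ is available before a system opens, when only a small pilot sample exists. Afterward, data are plentiful but there is little time to simulate.

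## 3 ALGORITHM STATEMENT AND ANALYSIS

Section 3.1 defines the scheme, Section 3.2 proves the main result, and Section 3.3 extends it.

### 3.1 Algorithm Statement

Fix $x_0\in X$. A *run* of length $m$ with *anchor* $c\in\Theta$ computes
$$y_1:=x_0,\qquad y_{j+1}:=\Pi_X\Big[y_j-\frac{4}{\mu(j+1)}\,g_j\Big],\qquad \bar y:=\frac{2}{m(m+1)}\sum_{j=1}^m j\,y_j. \tag{4}$$
Here $g_j$ is a simulated gradient at $(y_j,c)$, $\Pi_X$ is the Euclidean projection, and $\mu$ is the strong convexity modulus. A run may be paused and resumed. Once it has received $m$ calls, it is *finished* and has output $\bar y$.

A run of *level* $\ell\ge1$ has resolution $\delta_\ell\triangleq a2^{-\ell}$ and length $m_\ell\triangleq\lceil4^{p\ell}\rceil$. These lengths satisfy
$$m_1+\dots+m_\ell\le\tfrac43\,4^{p\ell}+\ell\le2(a/\delta_\ell)^{2p}. \tag{5}$$
Take nested dyadic partitions of $\mathbb R^d$ into half-open cubes, where a level-$\ell$ cube has diameter $\delta_\ell$. Each level-$\ell$ cube that meets $\Theta$ owns one level-$\ell$ run, anchored at a fixed point of its intersection with $\Theta$. A run is stored only after its first call.

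With $\omega_d$ denoting the volume of the unit ball, define the probability density
$$\varphi(v)\triangleq\frac{2}{(d+2)\,\omega_d}\max\{1,\|v\|\}^{-(d+2)}.$$
Number the available calls, or *slots*, consecutively across periods. Slot $t$ of period $i$ is used as follows.

* **Odd $t$ (plug-in track).** This track performs its own runs of levels $1,2,\dots$ in order. If one is in progress, it receives the call. Otherwise, let $\ell$ be the next level. If $r_i\le\delta_\ell$, start a level-$\ell$ run anchored at $\theta_i$ and give it the call. If $r_i>\delta_\ell$, leave the slot idle.
* **Even $t$ (exploration track).** Draw an independent $V_t\sim\varphi$ and set $U_t:=\theta_i+r_iV_t$. Find the largest cube that contains $U_t$ and does not own a finished run. If it meets $\Theta$, give the call to its run. Otherwise, leave the slot idle.

At the end of period $k$, consider all finished runs of both tracks, and report as $x_k$ the output of the one whose level $\ell$ and anchor $c$ minimize $\delta_\ell+\|c-\theta_k\|$. Ties are broken by starting time. If no run is finished, report $x_0$.

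Neither the allocation of calls nor the choice of the reported run depends on simulation outputs.

### 3.2 Analysis

The upper bound rests on (2) and the following two assumptions.

**Assumption 1** For each $\theta\in\Theta$, $f(\cdot,\theta)$ is continuously differentiable and $\mu$-strongly convex on $X$. For all $x\in X$ and $\theta,\theta'\in\Theta$,
$$\|\nabla_xf(x,\theta)\|\le C,\qquad\|\nabla_xf(x,\theta)-\nabla_xf(x,\theta')\|\le L_\theta\|\theta-\theta'\|.$$

**Assumption 2** A call at $(x,\theta)$ uses fresh independent randomness and returns $g$ with $\mathbb E[g]=\nabla_xf(x,\theta)$ and $\mathbb E[\|g\|^2]\le C^2$.

Song and Shanbhag (2019) use the same Lipschitz condition in $\theta$ in their inequality (7). Condition (2) takes the place of their moment bounds on $\theta_k-\theta^*$ and $\theta_{k+1}-\theta_k$. We do not need $\nabla_xf$ to be Lipschitz in $x$, and the optimum may lie on the boundary of $X$.

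The lower bounds use the next assumption instead of (2). We write $\mathbb B(\theta,R)$ for a closed ball.

**Assumption 3** $G(\theta)$ has density $\exp(\theta^T\tau(z)-\psi(\theta))$ with respect to a fixed measure. The set $\Theta$ contains a ball $\mathbb B(\theta^\circ,3R)$ that is interior to the natural parameter space and on which $\nabla^2\psi\preceq\Lambda I$. The positive nonincreasing sequence $\{r_i\}$ used in (3) satisfies $r_i\le\min\{R,\sqrt{d/(\Lambda N_i)}\}$.

The first lemma collects standard facts about a single run.

**Lemma 1** Suppose Assumption 1 holds.

(i) Suppose that, given the past, each $g_j$ in (4) has bias of norm at most $B$ and second moment at most $\Gamma^2$. Then $\mathbb E[\Delta(\bar y,c)]\le4\Gamma^2/(\mu m)+B^2/\mu$.

(ii) For all $x\in X$ and $c\in\Theta$,
$$\Delta(x,\theta^*)\le\frac{C^2}{2\mu},\qquad\Delta(x,\theta^*)\le2\Delta(x,c)+\frac{2L_\theta^2}{\mu}\|c-\theta^*\|^2.$$

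*Proof.* (i). Let $y^*$ minimize $f(\cdot,c)$ over $X$, and let $z_j=\mathbb E[\|y_j-y^*\|^2]$. Strong convexity and the inequality $Bz\le\mu z^2/4+B^2/\mu$ give
$$\mathbb E[g_j^T(y_j-y^*)]\ge\mathbb E[\Delta(y_j,c)]+\mu z_j/4-B^2/\mu.$$
Since the projection is nonexpansive, it follows that
$$\mathbb E[\Delta(y_j,c)]\le\frac{\mu(j-1)}8z_j-\frac{\mu(j+1)}8z_{j+1}+\frac{2\Gamma^2}{\mu(j+1)}+\frac{B^2}\mu.$$
Multiply by $j$ and sum over $j\le m$. The first two terms telescope to a nonpositive quantity. Dividing by $m(m+1)/2$ and using convexity proves (i).

(ii). Let $x^*$ solve Opt$(\theta^*)$ and let $z=\|x-x^*\|$. Strong convexity gives $\mu z^2/2\le\Delta(x,\theta^*)\le Cz-\mu z^2/2$, which proves the first bound. The gradient of $f(\cdot,\theta^*)-f(\cdot,c)$ has norm at most $L_\theta\|c-\theta^*\|$. Hence
$$\Delta(x,\theta^*)\le\Delta(x,c)+L_\theta\|c-\theta^*\|z\le\Delta(x,c)+\frac{L_\theta^2}{\mu}\|c-\theta^*\|^2+\frac{\mu z^2}4.$$
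The last term is at most $\Delta(x,\theta^*)/2$, which proves the second bound. ∎

The next lemma shows that the reported run is both long and anchored near $\theta^*$. We use the bounds
$$\omega_d\le(2\pi e/d)^{d/2}\le\big(13/(3\sqrt d)\big)^d,\qquad 2/(d+2)\ge(2/3)^d. \tag{6}$$
The first follows from $\omega_de^{-d/2}\le\int e^{-d\|v\|^2/2}dv$, and the last from Bernoulli's inequality.

**Lemma 2** Suppose (2) holds, and let $a>0$ and $p\ge1$. Let $\ell$ and $c$ be the level and anchor of the run reported in period $k$. Set $\hat D_k\triangleq\min\{a,\delta_\ell+\|c-\theta^*\|\}$, with $\hat D_k=a$ if no run is finished. Then $\mathbb E[\hat D_k^2]\le(106\rho_k)^2$.

*Proof.* Let $D$ be the minimum of $a$ and of $\delta_\ell+\|c-\theta^*\|$ over all finished runs. The reporting rule gives $\hat D_k\le\min\{a,\,D+2\|\theta_k-\theta^*\|\}$. By Minkowski's inequality, it suffices to show that $\mathbb E[D^2]\le(104h)^2$, where $h=h_k$. This is immediate if $h>a/52$, so assume $h\le a/52$.

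Let $i(t)$ be the period of slot $t\le T_k$, and give the slot the weight $w_t=\min\{1,(h/r_{i(t)})^d\}$. The weights are nondecreasing in $t$. By (3), they sum to $H\triangleq(a/h)^{2p}\ge52^2$. Call slot $t$ *late* if $r_{i(t)}\le26h$ and *early* otherwise. All early slots precede all late slots.

*Case i. The late slots have total weight at least $H/2$.* There are then at least $H/2$ late slots, and at least $(H/2-1)/2\ge H/8$ of them are odd. Choose $\ell\ge1$ with $26h\le\delta_\ell<52h$.

In a late slot, the starting condition of the plug-in track holds for all levels up to $\ell$. By (5), these levels need at most $2H/26^2\le H/8$ calls in total, so level $\ell$ is finished by the end of period $k$. The timing of this track is deterministic. The anchor of its level-$\ell$ run is therefore $\theta_i$ for a deterministic $i$ with $r_i\le\delta_\ell$. By (2), $\mathbb E[D^2]\le(2\delta_\ell)^2\le(104h)^2$.

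*Case ii. The early slots have total weight more than $H/2$.* Let $\mathcal E$ be the set of even early slots. Every odd early slot, except possibly the last, is followed by a slot of $\mathcal E$ with at least the same weight. Thus $W\triangleq\sum_{t\in\mathcal E}w_t\ge(H/2-1)/2\ge H/8$. Define
$$Y_t\triangleq\frac{\|\theta_{i(t)}-\theta^*\|}{r_{i(t)}},\qquad Y\triangleq\max\Big\{1,\ \frac1W\sum_{t\in\mathcal E}w_tY_t\Big\}.$$
By (2) and Jensen's inequality, $\mathbb E[Y^2]\le2$.

Condition on the data. If $13Yh>a/2$, then $D\le a<26Yh$. Otherwise, choose $\ell\ge1$ with $13Yh\le\delta_\ell<26Yh$, and let $Q$ be the level-$\ell$ cube containing $\theta^*$. For $t\in\mathcal E$ we have $\delta_\ell\le Yr_{i(t)}$, so every point of $Q$ is within distance $(Y_t+Y)r_{i(t)}$ of $\theta_{i(t)}$. The volume of $Q$ is $(\delta_\ell/\sqrt d)^d$, so (6) gives
$$\mathbb P(U_t\in Q\mid\text{data})\ge\frac{2\,(\delta_\ell/\sqrt d)^d}{(d+2)\,\omega_d\,r_{i(t)}^d\,(Y_t+Y)^{d+2}}\ge\frac{(2Y)^d\,w_t}{(Y_t+Y)^{d+2}}.$$

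Let $Z$ count the slots $t\in\mathcal E$ with $U_t\in Q$. Given the data, $Z$ is a sum of independent Bernoulli variables. Denote its conditional mean by $\lambda$. Since $y\mapsto(y+Y)^{-(d+2)}$ is convex and decreasing,
$$\lambda\ge\frac{(2Y)^dW}{(2Y)^{d+2}}\ge\frac{H}{32Y^2}\ge\frac{4H}{(13Y)^{2p}}\ge4(a/\delta_\ell)^{2p}.$$

Until the run of $Q$ is finished, each draw in $Q$ gives a call to $Q$ or to one of its ancestors. By (5), the event $Z\ge\lambda/2$ therefore implies that this run is finished, and hence that $D\le2\delta_\ell$. By Chebyshev's inequality, the event fails with conditional probability at most $4/\lambda\le(\delta_\ell/a)^2$. Since $D\le a$ always, $\mathbb E[D^2\mid\text{data}]\le5\delta_\ell^2$.

For all data, then, $\mathbb E[D^2\mid\text{data}]\le5(26Yh)^2$. It follows that $\mathbb E[D^2]\le6760h^2\le(104h)^2$. ∎

We now set up the testing problem behind the lower bounds. Given $\delta>0$, let $\{\theta^1,\dots,\theta^P\}$ be a maximal subset of $\mathbb B(\theta^\circ,R)$ with pairwise distances greater than $2\delta$. By maximality and a volume comparison, $P\ge(R/(2\delta))^d$. The balls $\mathbb B_j\triangleq\mathbb B(\theta^j,\delta)$ are disjoint. For $s\in\{-1,1\}^P$, let
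$$b_s(\theta)\triangleq\sum_{j=1}^Ps_j\big(1-\|\theta-\theta^j\|^2/\delta^2\big)_+^2.$$
This function is continuously differentiable, with $|b_s|\le1$, $\|\nabla b_s\|\le2/\delta$, and $b_s(\theta^j)=s_j$. Draw $s$ and $J\in\{1,\dots,P\}$ independently and uniformly, and set $\theta^*=\theta^J$.

**Lemma 3** Suppose Assumption 3 holds and the response to a call is a function of $(x,\theta,s)$ and fresh noise. Suppose that flipping $s_j$ changes the law of the response only when $\theta\in\mathbb B_j$, and then by at most $\kappa$ in Kullback–Leibler divergence. Under either of the following conditions, any guess of $s_J$ made by a scheme at the end of period $k$ is wrong with probability at least $1/4$.

(a) $\delta\le\rho_k/168$ and $\kappa\le\frac12(\rho_k/a)^{2p}$.

(b) All period-1 calls use the parameter $\theta_1$, $\delta\le r_1/168$, and $\kappa(T_k-M_1)\le1/8$.

*Proof.* We first bound how well the data locate $J$. Let $\pi^i$ be the posterior of $J$ given the first $N_i$ observations. We claim that
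$$\mathbb E[\max\nolimits_j\pi^i_j]\le q_i\triangleq\min\{1,(42\delta/r_i)^d\}. \tag{7}$$
Write $N=N_i$ and $r=r_i$, and let $\mathcal L_\theta$ be the joint density of the observations $z_1,\dots,z_N$. Cover $\mathbb B(\theta^\circ,R)$ by the cubes of a grid with half-side $r/\sqrt d$ that meet it. Their diameter is $2r\le2R$, so they lie in $\mathbb B(\theta^\circ,3R)$. By (6), there are at most $(3\sqrt{2\pi e}\,R/(2r))^d$ of them.

Consider one such cube with center $c$, and let $\xi=\sum_l\tau(z_l)-N\nabla\psi(c)$. For $\theta$ in the cube, convexity of $\psi$ gives
$$\mathcal L_\theta\le\mathcal L_c\,e^{(\theta-c)^T\xi}\le\mathcal L_c\sum_{v\in\{\pm r/\sqrt d\}^d}e^{v^T\xi}.$$
Each term of the last sum satisfies
$$\int\mathcal L_c\,e^{v^T\xi}=\exp\big(N[\psi(c+v)-\psi(c)-v^T\nabla\psi(c)]\big)\le e^{N\Lambda r^2/2}\le e^{d/2}.$$
Summing over vertices and cubes yields $\int\max_j\mathcal L_{\theta^j}\le(3e\sqrt{2\pi}\,R/r)^d\le(21R/r)^d$. The left side of (7) equals this integral divided by $P$, so (7) follows.

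The signs $s$, the simulation noise, and the scheme's randomization are jointly independent of $J$ and the data. Conditioning on them therefore leaves the posterior $\pi^i$ unchanged. Together with the first $N_i$ observations, they determine all calls of period $i$. Since the balls are disjoint, each such call lands in $\mathbb B_J$ with probability at most $q_i$.

(a). First suppose $\rho_k\le r_k$, so that $q_k\le1/4$. Under the conditioning just described, any guess is wrong with probability at least $\frac12(1-|\sum_j\pi_j^ks_j|)$. The signs are independent of the data, so
$$\mathbb E\Big|\sum_j\pi_j^ks_j\Big|\le\Big(\mathbb E\sum_j(\pi^k_j)^2\Big)^{1/2}\le q_k^{1/2}\le\frac12.$$
The error probability is thus at least $1/4$.

Otherwise, $\rho_k\le h_k$, and (3) gives $\sum_{i\le k}M_iq_i\le S_k(\rho_k)\le(a/\rho_k)^{2p}$. Let $\mathbb P_{j,s}$ be the law of the scheme's history given $J=j$ and $s$. Let $\mathbb P'_{j,s}$ be the corresponding law with $s_j$ flipped. The error probability is at least $(1-\bar v)/2$, where $\bar v$ is the total variation distance between these laws, averaged over $(j,s)$.

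The data have the same distribution under both laws. By the chain rule, the divergence of $\mathbb P_{j,s}$ from $\mathbb P'_{j,s}$ is at most $\kappa$ times the expected number of calls in $\mathbb B_j$ under $\mathbb P_{j,s}$. Its average over $(j,s)$ is therefore at most $\kappa\sum_{i\le k}M_iq_i\le1/2$. The inequalities of Pinsker and Jensen give $\bar v\le1/2$.

(b). Define $\bar v$ as above, and condition on the data. If $\theta_1\notin\mathbb B_j$, at most $T_k-M_1$ calls land in $\mathbb B_j$. The conditional divergence is then at most $1/8$, and the conditional total variation distance is at most $1/4$. Also, $\mathbb P(\theta_1\in\mathbb B_J)\le q_1\le1/4$. Hence $\bar v\le1/2$ again. ∎

We can now state the main result.

**Proposition 1** Fix any schedule, and define $\rho_k$ by (3) with $p=1$ and $a=C/L_\theta$.

(i) Suppose (2) and Assumptions 1 and 2 hold. Then the scheme of Section 3.1 satisfies, for every $k$,
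$$\mathbb E[\Delta(x_k,\theta^*)]\le10^5\,\frac{L_\theta^2}{\mu}\,\rho_k^2.$$

(ii) Suppose Assumption 3 holds and $X=\mathbb B(0,C/(4\mu))\subset\mathbb R^n$, for any $n\ge1$. For every scheme and every $k$, there exist $\theta^*\in\Theta$ and an instance satisfying Assumptions 1 and 2, with $\nabla^2_{xx}f=\mu I$, such that
$$\mathbb E[\Delta(x_k,\theta^*)]\ge10^{-6}\,\frac{L_\theta^2}{\mu}\,\rho_k^2.$$

(iii) If the scheme makes all period-1 calls at the estimate $\theta_1$, then (ii) also holds with $\rho_k^2$ replaced by $\min\{r_1^2,\ a^2/(1+T_k-M_1)\}$.

*Proof.* (i). Condition on the data and on all the draws $V_t$. This fixes the reported run, its level $\ell$, and its anchor $c$, and leaves the law of the simulation noise unchanged. Apply Lemma 1 with $B=0$ and $\Gamma=C$, noting that $C^2/m_\ell=L_\theta^2\delta_\ell^2$. The conditional mean of $\Delta(x_k,\theta^*)$ is at most
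$$\frac{L_\theta^2}\mu\min\big\{a^2/2,\ 8\delta_\ell^2+2\|c-\theta^*\|^2\big\}\le\frac{8L_\theta^2}{\mu}\hat D_k^2.$$
The final bound also holds when no run is finished. Lemma 2 and $8\cdot106^2<10^5$ complete the proof.

(ii). Let $\delta=\rho_k/168$ and $\eta=L_\theta\delta/2$, so that $\eta\le C/4$. With $u$ denoting the first coordinate vector, define
$$f_s(x,\theta)\triangleq\frac\mu2\|x\|^2-\eta\,b_s(\theta)\,u^Tx.$$
A call returns $\nabla_xf_s(x,\theta)+(C/2)\zeta u$, where $\zeta$ is standard normal. The gradient is $L_\theta$-Lipschitz in $\theta$ and has norm at most $C/2$ on $X$. Thus Assumptions 1 and 2 hold.

Flipping $s_j$ shifts the mean response along $u$ by at most $2\eta$, and only when $\theta\in\mathbb B_j$. We may therefore take $\kappa=8\eta^2/C^2=2\delta^2/a^2$, and Lemma 3(a) applies.

Guess $s_J=1$ if $u^Tx_k>0$, and $s_J=-1$ otherwise. The optimum is $s_J\eta u/\mu\in X$, so a wrong guess implies $\Delta(x_k,\theta^*)\ge\eta^2/(2\mu)$. Averaged over $(J,s)$, the expected suboptimality is at least
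$$\frac{\eta^2}{8\mu}=\frac{L_\theta^2\rho_k^2}{32\cdot168^2\,\mu}\ge10^{-6}\,\frac{L_\theta^2\rho_k^2}{\mu}.$$
Some pair $(J,s)$ has at least the average value.

(iii). Repeat the proof of (ii) with $\delta=\min\{r_1,\,a/\sqrt{1+T_k-M_1}\}/168$, using Lemma 3(b). ∎

**Remark 1** Let $G(\theta)=\mathcal N(\theta,\sigma^2I/d)$, and let $\Theta$ be convex and contain a ball of radius $3\sigma/\sqrt{N_1}$. Take $\theta_k$ to be the projection of the sample mean onto $\Theta$. Then $r_k=\sigma/\sqrt{N_k}$ satisfies both (2) and Assumption 3. Proposition 1 therefore gives the minimax error up to an absolute factor, uniformly in $n$, $d$, $\mu$, $C$, $L_\theta$, $\sigma$, $k$, and the schedule. We have not tried to optimize this factor.

We next express $\rho_k$ through the schedule. Interpreting negative powers of zero as $\infty$, let
$$g_k^*\triangleq\max_{0\le j\le k}\min\bigg\{\Big(\sum_{i\le j}M_iN_i^{d/2}\Big)^{-\frac2{d+2p}},\ (T_k-T_j)^{-\frac1p}\bigg\},\qquad\mathcal R_k\triangleq\min\Big\{1,\frac1{N_k}+g_k^*\Big\}.$$
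We write $\asymp$ for equality up to constant factors.

**Corollary 1** Let $p\ge1$ and $r_i=\sigma/\sqrt{N_i}$. Then $\rho_k^2\asymp\mathcal R_k$, with constants depending only on $a$ and $\sigma$. Moreover, the following hold.

(i) If $N_k\to\infty$, then $\mathcal R_k=\mathcal O(1/N_k)$ if and only if
$$\liminf_{k\to\infty}\ N_k^{-p}\sum_{i\le k}M_i(N_i/N_k)^{d/2}>0.$$

(ii) If $T_i\le KN_i^p$ for a constant $K$ and all $i$, then $\mathcal R_k\asymp T_k^{-1/p}$ whenever $T_k\ge1$.

(iii) If $p=1$ and (1) holds, then
$$\mathcal R_k=\mathcal O\bigg(\frac1{N_k}+\frac{1+\sum_{i<k}(1+T_i)^{-\alpha}}{1+T_k}\bigg).$$

*Proof.* By (3), $\rho_k$ is nondecreasing in $a$ and in $\sigma$, and multiplying both by the same factor multiplies $\rho_k$ by that factor. We may therefore take $a=\sigma=1$. Since $\{N_i\}$ is nondecreasing,
$$h^{2p}S_k(h)=\min_{0\le j\le k}\Big[h^{d+2p}\sum_{i\le j}M_iN_i^{d/2}+h^{2p}(T_k-T_j)\Big].$$
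If $h^2\ge g_k^*$, then for each $j$ one of the two terms is at least $1$. If $h^2<g_k^*/2$, then for some $j$ both are below $1/2$. Hence $g_k^*/2\le h_k^2\le g_k^*$, which proves $\rho_k^2\asymp\mathcal R_k$.

(i). As $r_k\to0$, we have $\rho_k=\mathcal O(r_k)$ exactly when some $\lambda\ge1$ satisfies $h_k\le\lambda r_k$ for all large $k$. This inequality is equivalent to $S_k(\lambda r_k)\ge\lambda^{-2p}N_k^p$. The claim follows from
$$S_k(r_k)\le S_k(\lambda r_k)\le\lambda^dS_k(r_k),\qquad S_k(r_k)=\sum_{i\le k}M_i(N_i/N_k)^{d/2}.$$

(ii). Let $j$ be the first period with $T_j\ge T_k/2$. Periods $j,\dots,k$ contain at least $T_k/2$ slots, so
$$T_k^{-1/p}\le\rho_k^2\le\max\{1/N_j,\ (2/T_k)^{1/p}\}. \tag{8}$$
The hypothesis gives $1/N_j\le(2K/T_k)^{1/p}$.

(iii). The case $T_k=0$ is trivial. Otherwise, combine (8) with the following consequence of (1):
$$\frac1{N_j}-\frac1{N_k}\le\sum_{i=j}^{k-1}\frac{N_{i+1}-N_i}{N_i^2}\le\frac{2}{1+T_k}\sum_{i=j}^{k-1}(1+T_i)^{-\alpha}.\qquad∎$$

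Consider a minimal exponential family, with $\Theta$ convex, of nonempty interior, and interior to the natural parameter space. Then $\psi$ is strongly convex on $\Theta$. The error of the maximum likelihood estimator is at most a constant times that of the sample mean of $\tau$, so (2) holds with $r_k=\sigma/\sqrt{N_k}$ for some $\sigma$. Assumption 3 holds with $r_k=\min\{R,\sqrt{d/\Lambda}\}/\sqrt{N_k}$. The minimax error therefore has order $\mathcal R_k$, as stated in Section 1.

Up to constants, part (iii) is Proposition 1(i) of Song and Shanbhag (2019) with $N_k^{-1}$ in place of $N_k^{-1/2}$.

**Remark 2** Only $\mu$ must be known to attain the order $\mathcal R_k$. Suppose the scheme uses $a=1$ and $r_i=N_i^{-1/2}$, while the root mean squared errors are at most $\lambda r_i$ for an unknown $\lambda\ge1$. Each use of (2) in Lemma 2 then loses at most a factor $\lambda$, so $\mathbb E[\hat D_k^2]\le(106\lambda\rho_k)^2$. The proof of Proposition 1(i) goes through with $\max\{C^2,L_\theta^2\}$ in place of $L_\theta^2$.

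### 3.3 Function Values and Convex Objectives

Lemmas 2 and 3 do not depend on the method used inside a run. We use this to drop first the unbiased gradient and then strong convexity.

**Assumption 4** Let $\beta\ge2$ be an integer, and let $X^+$ be the set of points within distance $1$ of $X$. Each $f(\cdot,\theta)$ is $\beta$ times continuously differentiable on $X^+$, and its $\beta$th derivative along each coordinate is bounded in absolute value by $L_\beta$. A call at $(x,\theta)\in X^+\times\Theta$ returns $f(x,\theta)$ plus fresh noise with mean zero and variance at most $\nu^2$.

The exponent below is the classical one for a known parameter (Polyak and Tsybakov 1990). We write $K$ for constants that depend only on $(n,\beta,\mu,C,L_\theta,L_\beta,\nu)$.

**Proposition 2** Fix any schedule, and define $\rho_k$ by (3) with $p=\beta/(\beta-1)$ and $a=C/L_\theta$.

(i) Under (2) and Assumptions 1 and 4, the scheme with the finite-difference runs described below satisfies $\mathbb E[\Delta(x_k,\theta^*)]\le K\rho_k^2$ for every $k$.

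(ii) Suppose Assumption 3 holds, $X=\mathbb B(0,C/(4\mu))$, $\nu>0$, and $L_\beta\ge3\mu$. For every scheme and every $k$, some $\theta^*$ and some instance satisfying Assumptions 1 and 4 have $\mathbb E[\Delta(x_k,\theta^*)]\ge\rho_k^2/K$.

*Proof.* (i). Lagrange interpolation gives weights $\alpha_0,\dots,\alpha_{\beta-1}$ such that $\sum_l\alpha_l\,\phi(l/\beta)=\phi'(0)$ for every polynomial $\phi$ of degree less than $\beta$. Given $w\le1$, estimate each partial derivative by $w^{-1}\sum_l\alpha_lF_l$, where $F_l$ is the output at an offset $lw/\beta$ along that coordinate. One gradient estimate costs $n\beta$ calls. By Taylor's theorem, its bias is at most $Kw^{\beta-1}$ and its second moment is at most $K/w^2$.

A run with $m$ calls takes $m'=\lfloor m/(n\beta)\rfloor$ steps of (4) with $w=(m')^{-1/(2\beta)}$. If $m'=0$, it outputs $x_0$. Lemma 1 gives $\mathbb E[\Delta(\bar y,c)]\le Km^{-1/p}$, which is at most $K\delta_\ell^2$ at level $\ell$. As in Proposition 1(i), the conditional mean of $\Delta(x_k,\theta^*)$ is at most $K\hat D_k^2$, and Lemma 2 applies.

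(ii). Let $w_0=\max\{1,C/(2\mu)\}$, and choose $c_0\in(0,1/168]$ with $C^2w_0^2c_0^{2p}\le\nu^2$. Set $\delta=c_0\rho_k$, $\eta=L_\theta\delta/2$, and $w=w_0(\delta/a)^{1/(\beta-1)}$. Use $\mathcal N(0,\nu^2)$ noise and
$$f_s(x,\theta)\triangleq\mu\|x\|^2-\eta\,w\,b_s(\theta)\sin(u^Tx/w).$$
Both $\eta/w$ and $\eta w^{1-\beta}$ are at most $\mu$. Hence $\mu I\preceq\nabla_{xx}^2f_s\preceq3\mu I$, and the $\beta$th coordinate derivatives are bounded by $3\mu$. The gradient is $L_\theta$-Lipschitz in $\theta$ and has norm at most $C$ on $X$. Lemma 3(a) applies with
$$\kappa=\frac{2\eta^2w^2}{\nu^2}=\frac{C^2w_0^2}{2\nu^2}\Big(\frac\delta a\Big)^{2p}\le\frac12\Big(\frac{\rho_k}a\Big)^{2p}.$$

If $s_Ju^Tx\le0$, the gradient inequality at the origin gives $f_s(x,\theta^J)\ge0$. At the feasible point $s_J\eta u/(3\mu)$, the Hessian bound gives a value of at most $-\eta^2/(6\mu)$. A wrong sign therefore costs at least $\eta^2/(6\mu)$. The expected suboptimality, averaged over $(J,s)$, is at least $\eta^2/(24\mu)$. ∎

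**Proposition 3** Fix any schedule, take $\mu=0$ in Assumption 1, and let $X$ have diameter $D_X$. Define $\rho_k$ by (3) with $p=1$ and $a=C/L_\theta$.

(i) Suppose (2) and Assumptions 1 and 2 hold, and each run of length $m$ uses the step size $D_X/(C\sqrt m)$ and uniform averaging. Then $\mathbb E[\Delta(x_k,\theta^*)]\le106L_\theta D_X\rho_k$ for every $k$.

(ii) Suppose Assumption 3 holds and $X=\mathbb B(0,D_X/2)$. For every scheme and every $k$, some $\theta^*$ and some instance satisfying Assumptions 1 and 2 have $\mathbb E[\Delta(x_k,\theta^*)]\ge L_\theta D_X\rho_k/2688$.

*Proof.* (i). Such a run satisfies $\mathbb E[\Delta(\bar y,c)]\le CD_X/\sqrt m$ (Nemirovski et al. 2009, Section 2.2). At level $\ell$, this bound equals $L_\theta D_X\delta_\ell$. Also,
$$\Delta(x,\theta^*)\le\min\{CD_X,\ \Delta(x,c)+L_\theta D_X\|c-\theta^*\|\}.$$
The conditional mean of $\Delta(x_k,\theta^*)$ is thus at most $L_\theta D_X\hat D_k$, and Lemma 2 applies.

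(ii). Use the instances of Proposition 1(ii) without the quadratic term. A wrong sign costs at least $\eta D_X/2$ and has probability at least $1/4$. ∎

## 4 PERFORMANCE ON SPECIFIC SCHEDULES

This section evaluates the bounds analytically; we report no numerical experiments. Table 1 assumes strong convexity and an exponential family as described after Corollary 1.

Table 1: Order of the minimax expected suboptimality. The data batch sizes are arbitrary.

| Simulator output | Schedule | Order in period $k$ |
|---|---|---|
| Gradients | $T_i=\lceil\sqrt{N_i}\rceil$ | $N_k^{-1/2}$ |
| Gradients | $T_i=N_i$ | $N_k^{-1}$ |
| Function values | $T_i=\lceil N_i^{\beta/(\beta-1)}\rceil$ | $N_k^{-1}$ |
| Gradients | $N_1=1$, $M_1\ge1$, $T_i-M_1\le N_i$ | $N_k^{-1}+\min\{M_1^{-2/(d+2)},(T_k-M_1)^{-1}\}$ |

The first three rows follow from Corollary 1(ii). The first shows that $N_k^{-1/2}$ is the exact order for a budget of about $\sqrt{N_k}$, which is the budget in the example of Song and Shanbhag (2019). Condition (1) is not needed to attain it.

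For the last row, take $a=\sigma=1$. The upper bound follows by keeping in $S_k$ either period 1 alone or the later periods alone, and applying Corollary 1(ii) to the latter. The lower bound follows from $M_1h_k^{d+2}+(T_k-M_1)h_k^2\ge1$.

Now consider situation (II) with two periods and an unknown exponential arrival rate, so that $d=1$. Let $N_1=1$, $N_2=N$, $M_1=\lceil N^{3/2}\rceil$, and $M_2=\lceil\sqrt N\rceil$. Our scheme has error $\mathcal O(1/N)$ in period 2. By Proposition 1(iii), every scheme that simulates only at the current estimate has worst-case error at least of order $N^{-1/2}$, however large $M_1$ is.

If instead $M_1=N$ and $M_2=0$, the minimax error has order $N^{-2/3}$. A total budget equal to the data size thus does not guarantee the rate $1/N$.

## 5 CONCLUSIONS

We have found the order of the minimax error of convex SO with streaming exponential-family data, for every deterministic schedule and for gradients that are Lipschitz in the input parameter. When the goal is the best accuracy that the data of period $k$ permit, a simulation in period $i$ is worth $(N_i/N_k)^{d/2}$ simulations in period $k$. Realizing this value can require simulating away from the current estimate.

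The lower bounds are worst-case statements about black-box simulators, and the hard instance may depend on the period and the schedule. Further smoothness in the decision and the parameter, or access to likelihood ratios, may make early simulations more valuable. We leave those settings, and data that depend on the decisions, open.
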